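# EXISTENCE OF A BAD LOCAL MINIMUM OF SMOOTH NEURAL NETWORKS WITH ANY WIDTH AND ANY OUTPUT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For wide networks with analytic activations, the known bad local minima that survive perturbation of the data have a scalar output, and they are non-attracting. We remove the first restriction for 2-layer networks and determine exactly when the second is forced. Let the input dimension be $d_X\ge10$ and the number of samples be $N\ge528\,d_X$. For every output dimension and every width, a bad local minimum exists on a nonempty open set of data. An attracting one exists on such a set if and only if the width is at most $N-2$. The results hold for a general class of analytic activations that contains Tanh, Sigmoid, SiLU, SoftPlus, GELU, Swish and Mish.

## 1 INTRODUCTION

Neural networks are trained by local descent, so it matters whether the loss has a local minimum that is not global. Such a *bad* local minimum is most relevant when it occurs for a positive measure of data, since noise in the data then does not remove it.

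Ding et al. (2022) obtained such minima for the sigmoid. Anonymous (n.d., Theorem 3) extended this to general analytic activations for the network $1-d_1-1$, and also treated a 3-layer network. Both works start from a network of width one and duplicate its neuron. This leaves two questions.

The first concerns vector outputs. Duplication turns a minimum into a saddle unless a certain matrix vanishes, and stationarity forces this matrix to vanish only when the output is scalar (Fukumizu et al., 2019). The examples of Ding et al. (2022) with several outputs use labels from a null set. One could therefore hope that a wide network with several outputs has no bad local minimum for almost all data.

The second concerns attraction. A minimum obtained by duplication can be left along a non-increasing path. Anonymous (n.d., Section 7) asks whether attracting bad local minima exist for smooth activations when $d_1<N$.

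One construction answers both questions. Table 1 compares the results.

| Reference | Activation | $d_X$ | $d_Y$ | Width | Data | Attracting |
|---|---|---|---|---|---|---|
| Ding et al. (2022) | smooth | $O(\sqrt N)$ | any | $\ge2$ | zero measure | not claimed |
| Ding et al. (2022) | sigmoid | 1 | 1 | wide | positive measure | no |
| Anonymous (n.d.) | analytic class | 1 | 1 | $\ge2$ | positive measure | no |
| Li et al. (2022) | smooth | 1 | 1 | $1$ | chosen labels | yes |
| Theorem 1(a) | Assumption 1 | $\ge10$ | any | all $d_1\le N-2$ | open set | yes |
| Theorem 1(b) | Assumption 1 | $\ge10$ | any | all $d_1\ge N-1$ | open set | impossible |

Table 1: Bad local minima of 2-layer networks with a prescribed smooth activation. The last two rows require $N\ge528\,d_X$.

Our contributions, for $d_X\ge10$ and $N\ge528\,d_X$, are the following.

- For all $d_1,d_Y\ge1$, the network $d_X-d_1-d_Y$ has a bad local minimum on a nonempty open set of data. A single open set serves all widths $d_1\ge N-1$, although these networks can fit the data exactly.
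- For every $d_1\le N-2$, the bad local minimum can be chosen with a positive definite Hessian, so it is attracting. The bound $N-2$ is exact.

Sections 2 and 3 give background and notation. Section 4 recalls why attraction is impossible from width $N-1$ on. Section 5 constructs a hyperplane that touches the set of neuron outputs at $N-2$ independent points and deduces the main theorem. The longer proofs are in Appendix A.

## 2 RELATED WORKS

### 2.1 BAD LOCAL MINIMA OF WIDE NETWORKS

For piece-wise linear activations, Yun et al. (2019) and He et al. (2020) build bad local minima from a linear fit. For smooth activations the main tool is the duplication of Fukumizu & Amari (2000). It was developed by Fukumizu et al. (2019) and Petzka & Sminchisescu (2021), and Ding et al. (2026) classify the resulting stationary points for scalar outputs.

We take two ideas from Ding et al. (2022) and Anonymous (n.d.). The residual is chosen by prescribing its inner products with the derivatives of a neuron, and the loss is expanded as in (3) below. The new step is to treat $N-2$ neurons simultaneously. Prescribing their values and gradients directly would impose $(N-2)(d_X+2)$ linear conditions on a vector in $\mathbb R^N$, so linear independence alone cannot do this.

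### 2.2 WIDTH AND BAD VALLEYS

Poston et al. (1991), Venturi et al. (2019) and Li et al. (2022) show that width about $N$ removes bad valleys or basins. In the other direction, Li et al. (2022) produce a bad basin at each width below $N$ when the activation may be chosen. For a prescribed smooth activation they treat one neuron, which places the transition width $m^*$ of their bias-free model in the range $1<m^*\le N$. Remark 2 gives $m^*=N$ under our hypotheses.

## 3 NOTATION AND SETUP

Write $d=d_X$. The data are $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ and $Y\in\mathbb R^{d_Y\times N}$. A neuron $\omega=(w,b)\in\mathbb R^d\times\mathbb R$ has the output vector
$$h_X(\omega)=\big(\sigma(w\cdot x_i+b)\big)_{i=1}^N.$$
The weights $W$ of the network $d_X-d_1-d_Y$ consist of neurons $\omega_j$, outgoing weights $v_j\in\mathbb R^{d_Y}$ and a bias $c\in\mathbb R^{d_Y}$. The output and the loss are
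$$F(W)=\sum_{j=1}^{d_1}v_jh_X(\omega_j)^T+c\mathbf 1^T,\qquad \mathcal R(W)=\|F(W)-Y\|_F^2.$$

For $r\in\mathbb R^N$ we put $g_{X,r}(\omega)=\langle r,h_X(\omega)\rangle$. For $f:\mathbb R\to\mathbb R$ and $s\in\mathbb R^n$ we put $f[s]=(f(s_i))_{i=1}^n$, and $U[s]=\{f[s]:f\in U\}$ for a function space $U$. The entrywise product is $\circ$, and "generic" means outside a null set.

We often use the following fact. If $U$ is a $k$-dimensional space of analytic functions and $s$ is generic, then any $k$ of the evaluations $f\mapsto f(s_i)$ are linearly independent on $U$. Indeed, each relevant determinant is a nonzero analytic function of $s$.

**Definition 1.** *A local minimum is* bad *if it is not global, and* nondegenerate *if its Hessian is positive definite. Following Anonymous (n.d.), a bad local minimum is* attracting *if no continuous path with non-increasing loss joins it to a global minimum.*

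A non-increasing path that starts at a strict local minimum is constant. Hence every nondegenerate bad local minimum is attracting.

## 4 NON-EXISTENCE OF AN ATTRACTING BAD LOCAL MINIMUM FOR $d_1\ge N-1$

The next statement follows from the argument of Venturi et al. (2019). We repeat it because the output bias saves one neuron and we need the exact count.

**Proposition 1.** *Let $\sigma$ be continuous and $d_1\ge N-1$. For all data, every $W$ is joined to a global minimum by a non-increasing path.*

*Proof.* Let $\mathcal H$ be the span of $\mathbf 1$ and all vectors $h_X(\omega)$. Let $\mathcal H_W$ be the span of $\mathbf 1,h_X(\omega_1),\dots,h_X(\omega_{d_1})$.

If $\mathcal H_W\ne\mathcal H$, then $\dim\mathcal H_W<N\le d_1+1$. So some $h_X(\omega_j)$ is a combination of $\mathbf 1$ and the other neuron outputs. Move $v_j$ linearly to zero, compensating with the other output weights. Then move $\omega_j$ to a point with $h_X(\omega_j)\notin\mathcal H_W$. The network output stays constant and $\dim\mathcal H_W$ increases.

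After finitely many steps, $\mathcal H_W=\mathcal H$. Now move the output weights linearly to a least-squares solution. The loss does not increase, by convexity. The endpoint is a global minimum because the rows of every network output lie in $\mathcal H$. □

## 5 EXISTENCE OF A BAD LOCAL MINIMUM FOR GENERAL $d_1$ AND $d_Y$

### 5.1 EXISTENCE OF A TANGENT CONFIGURATION OF MAXIMAL ORDER

**Assumption 1.** *The function $\sigma$ is analytic on $\mathbb R$. If*
$$p_2\sigma''+p_1\sigma'+c\,\sigma=p_0\tag{1}$$
*for polynomials $p_0,p_1,p_2$ and a constant $c$, then $p_2=p_1=0$ and $c=0$.*

Anonymous (n.d.) excludes (1) only for $\deg p_i\le i$. Our condition is stronger, but it holds for all seven activations named there.

**Lemma 1.** *Tanh, Sigmoid, SiLU, SoftPlus, GELU, Swish (with $\beta\ne0$) and Mish satisfy Assumption 1.*

*Proof.* See Appendix A.1. □

**Definition 2.** *A* tangent configuration of order $k$ *is a tuple $(X,r,\omega_1,\dots,\omega_k)$ with the following properties, where $g=g_{X,r}$.*

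1. *$\langle r,\mathbf 1\rangle=0$.*
2. *For every $j$, we have $g(\omega_j)=0$ and $\nabla g(\omega_j)=0$, and $\nabla^2g(\omega_j)$ is positive definite.*
3. *The vectors $\mathbf 1,h_X(\omega_1),\dots,h_X(\omega_k)$ are linearly independent.*

Property 2 forces $r\neq0$, and the vectors in property 3 lie in $r^\perp$. Thus $k\le N-2$.

To reach this bound, we first place $O(dq)$ samples on the coordinate axes. Then $g$ is a sum of $d$ functions and has a grid of $q^d$ minima with value zero. There are many more minima than samples, but their output vectors have low rank. We then move the samples off the axes in a way that raises the rank and keeps $N-2$ of the minima at value zero. Two lemmas make this possible.

**Lemma 2.** *Under Assumption 1, the following holds for every $q\ge1$ and generic $t\in\mathbb R^q$. If*
$$\sum_{a=1}^q\big(c_a\sigma(t_az)+p_a(z)\sigma'(t_az)+\tilde p_a(z)\sigma''(t_az)\big)$$
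*is a polynomial in $z$, for constants $c_a$ and polynomials $p_a,\tilde p_a$, then all $c_a,p_a,\tilde p_a$ vanish.*

*Proof.* See Appendix A.2. □

For $t\in\mathbb R^q$, define spaces $E_t\subset\bar E_t$ of functions of $z$ by
$$\begin{aligned}E_t&=\Big\{\sum_a\lambda_a\sigma'(t_az):\ \sum_a\lambda_a=\sum_a\lambda_at_a=0\Big\},\\ \bar E_t&=\operatorname{span}\{\sigma'(t_az),\ \sigma''(t_az),\ z\sigma''(t_az):1\le a\le q\}.\end{aligned}\tag{2}$$

**Lemma 3.** *Suppose Assumption 1 holds. Let $\ell\ge33$, $q=2\ell$ and $n=16\ell$. For all $(t,s)$ in a nonempty open subset of $\mathbb R^q\times\mathbb R^n$, there are $\nu^1,\dots,\nu^9\in\bar E_t[s]^\perp$ such that*
$$\operatorname{span}\{\nu^\gamma\circ f[s]:1\le\gamma\le9,\ f\in E_t\}=\mathbf 1^\perp.$$

*Proof.* See Appendix A.3. □

Each $\nu^\gamma$ will move the samples of one axis toward another axis. The number nine does not depend on $q$, so ten input dimensions suffice for all large $N$.

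**Proposition 2.** *Suppose Assumption 1 holds, $d\ge10$ and $N\ge528\,d$. There is a nonempty open set $\mathcal X\subset\mathbb R^{d\times N}$ such that every $X\in\mathcal X$ has a tangent configuration of order $N-2$. Its entries $r,\omega_1,\dots,\omega_{N-2}$ depend continuously on $X$.*

*Proof.* See Appendix A.4. □

### 5.2 A BAD LOCAL MINIMUM AT EVERY WIDTH

**Theorem 1.** *Suppose $\sigma$ satisfies Assumption 1, $d_X\ge10$, $N\ge528\,d_X$ and $d_Y\ge1$.*

*(a) For every $1\le d_1\le N-2$, there is a nonempty open set of data $(X,Y)$ on which the network $d_X-d_1-d_Y$ has a nondegenerate bad local minimum.*

*(b) There is a nonempty open set of data on which, for every $d_1\ge N-1$, the network has a local minimum with positive loss and a global minimum with zero loss.*

*Proof.* Take a tangent configuration from Proposition 2, and write $h=h_X$ and $g=g_{X,r}$. Suppose that weights $\hat W$ satisfy $F(\hat W)-Y=ur^T$ for some $u\in\mathbb R^{d_Y}$, and that every neuron of $\hat W$ is one of $\omega_1,\dots,\omega_{N-2}$. Then $F(\hat W)r=0$. Since $\langle r,\mathbf 1\rangle=0$, all weights $W'=(\omega'_j,v'_j,c')$ satisfy
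$$\mathcal R(W')-\mathcal R(\hat W)=\|F(W')-F(\hat W)\|_F^2+2\sum_{j=1}^{d_1}\langle u,v'_j\rangle\,g(\omega'_j).\tag{3}$$
Also fix a neuron $\omega_*$ with $g(\omega_*)\ne0$. One exists by property 2 of Definition 2.

(a) Let $u$ be a unit vector and $\varepsilon>0$. Let $\hat W$ have the neurons $\omega_1,\dots,\omega_{d_1}$, with $v_j=\varepsilon u$ and $c=0$. Put $Y=F(\hat W)-ur^T$. By (3), $\hat W$ is stationary, and the quadratic Taylor term of $\mathcal R$ at $\hat W$ is
$$\|DF(\hat W)\,\delta W\|_F^2+\varepsilon\sum_j\delta\omega_j^T\,\nabla^2g(\omega_j)\,\delta\omega_j.$$
Both summands are nonnegative. If both vanish, then all $\delta\omega_j=0$ and
$$\sum_j\delta v_j\,h(\omega_j)^T+\delta c\,\mathbf 1^T=0.$$
Property 3 then gives $\delta W=0$. So $\hat W$ is a nondegenerate local minimum, with loss $\|r\|^2$.

Since $g(\omega_*)\ne0$, there is $\lambda$ with $\|\lambda h(\omega_*)+r\|^2<\|r\|^2$. Let $W_*$ have the output $\lambda u\,h(\omega_*)^T$. As $\varepsilon\to0$, we have $Y\to-ur^T$, so $\mathcal R(W_*)\to\|\lambda h(\omega_*)+r\|^2$. Fix $\varepsilon$ so small that $\mathcal R(W_*)<\mathcal R(\hat W)$.

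The implicit function theorem, applied to $\nabla\mathcal R=0$, continues $\hat W$ to a nondegenerate local minimum for all nearby data. The strict inequality persists by continuity.

(b) For $X\in\mathcal X$, the vectors $\mathbf 1,h(\omega_1),\dots,h(\omega_{N-2}),r$ form a basis of $\mathbb R^N$. Hence every label matrix has a unique expansion
$$Y=\sum_{j=1}^{N-2}v_jh(\omega_j)^T+c\mathbf 1^T-ur^T,$$
whose coefficients are continuous in $(X,Y)$. The set
$$\mathcal D=\{(X,Y):X\in\mathcal X,\ \langle u,v_j\rangle>0\text{ for all }j\}$$
is therefore open. It is nonempty, as the choice $v_j=u\neq0$ shows.

Let $(X,Y)\in\mathcal D$ and $d_1\ge N-1$. Form $\hat W$ from $(\omega_j,v_j,c)$ by replacing the first neuron with $d_1-N+3$ copies, each with outgoing weight $v_1/(d_1-N+3)$. Then $F(\hat W)-Y=ur^T$. For $W'$ near $\hat W$, we have $\langle u,v'_j\rangle>0$ and $g(\omega_j')\ge0$ for all $j$. By (3), $\hat W$ is a local minimum. Its loss is $\|u\|^2\|r\|^2>0$.

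Finally, $h(\omega_*)\notin r^\perp$, so $\mathbf 1,h(\omega_1),\dots,h(\omega_{N-2}),h(\omega_*)$ span $\mathbb R^N$. These $N-1$ neurons fit $Y$ exactly. □

Together with Proposition 1, this gives the exact threshold.

**Corollary 1.** *Under the hypotheses of Theorem 1, an attracting bad local minimum exists for a positive measure of data if $d_1\le N-2$, and for no data if $d_1\ge N-1$.*

**Remark 1.** At the minima above, the matrix in the saddle criterion of Fukumizu et al. (2019) is $u\,\nabla g(\omega_j)^T=0$. It vanishes on an open set of data because the neuron outputs and $\mathbf 1$ span a hyperplane. The residuals of all output coordinates are then multiples of the same vector $r$. This is why part (b) needs the order to be exactly $N-2$.

**Remark 2.** The proof also covers the bias-free model of Li et al. (2022). In Appendix A.4, fix $b=0$, delete the row with index $0$, and choose $S\subset\Gamma$ with $|S|=N-1$. The same four steps give $N-1$ nondegenerate minima of $g$, with value zero and independent output vectors. The proof of Theorem 1(a), without $c$, then gives nondegenerate bad local minima on an open set of data for every $d_1\le N-1$. Li et al. (2022) prove that no strict bad local minimum exists for $d_1\ge N$ when the inputs are distinct and nonzero. So the transition width in that model is exactly $N$.

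## 6 CONCLUSION AND FUTURE WORK

For 2-layer networks with the usual smooth activations, bad local minima persist on open sets of data at every width and output dimension. They can be attracting exactly up to width $N-2$.

Our construction needs several input directions, so it does not contain the case $d_X=1$ of Anonymous (n.d.). We have not optimized the constants $10$ and $528$. Whether Theorem 1 holds for $d_X\le9$ is left open, as is the case of vector outputs with several wide hidden layers.

## REFERENCES

Anonymous. Existence of a bad local minimum of neural networks with general smooth activation functions. Manuscript under double-blind review, n.d.

T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022. arXiv:1911.01413.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

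K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13(3):317–327, 2000.

K. Fukumizu, S. Yamaguchi, Y. Mototake, and M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. *NeurIPS*, 2019. arXiv:1906.04868.

F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.

D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization*, 2022. arXiv:1812.11039.

H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *Journal of Machine Learning Research*, 22, 2021.

T. Poston, C.-N. Lee, Y. Choie, and Y. Kwon. Local minima and back propagation. *IJCNN*, 1991.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

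L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20, 2019.

C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

For each listed activation except GELU, $\sigma'$ extends to a meromorphic function on $\mathbb C$ with infinitely many poles. For Sigmoid, Tanh, SoftPlus, SiLU and Swish, these come from the poles of a rescaled sigmoid. For
$$\mathrm{Mish}(z)=z\,\frac{(1+e^z)^2-1}{(1+e^z)^2+1},$$
they are the solutions of $e^z=-1\pm i$.

Differentiating (1) gives
$$p_2\sigma'''+(p_2'+p_1)\sigma''+(p_1'+c)\sigma'=p_0'.$$
If $p_2\ne0$, take a pole of $\sigma'$ at which $p_2$ does not vanish. There the first term has a pole of higher order than all the others, which is impossible. So $p_2=0$. The same argument gives $p_1=0$ and then $c=0$.

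For GELU, let $\Phi$ and $\phi$ be the standard normal distribution function and density. Then $\sigma=z\Phi$, $\sigma'=\Phi+z\phi$ and $\sigma''=(2-z^2)\phi$. Equation (1) becomes
$$(p_1+cz)\Phi+\big(zp_1+(2-z^2)p_2\big)\phi=p_0.$$
Letting $z\to-\infty$ gives $p_0=0$. Letting $z\to+\infty$ then gives $p_1=-cz$. Hence $(2-z^2)p_2=cz^2$. Setting $z=\sqrt2$ yields $c=0$, and so $p_1=p_2=0$. □

### A.2 PROOF OF LEMMA 2

We may assume that all $t_a\ne0$. A countable union of null sets is null, so it suffices to treat relations in which every polynomial has degree at most a fixed $D$.

List the functions $\sigma$, $z^i\sigma'$ and $z^i\sigma''$, for $0\le i\le D$, as $f_1,\dots,f_m$. We must show that no nontrivial combination of the functions $f_j(t_az)$ is a polynomial of degree at most $D$.

Let $f_{j,k}$ be the $k$-th Taylor coefficient of $f_j$ at zero. By Assumption 1, no nontrivial combination of the $f_j$ is a polynomial. So for every $K$, the vectors $(f_{j,k})_{j=1}^m$ with $k>K$ span $\mathbb R^m$. Choose sets $I_1,\dots,I_q$, each of $m$ integers larger than $D$, such that $\max I_a<\min I_{a+1}$ and each matrix $(f_{j,k})_{j\le m,\,k\in I_a}$ is invertible.

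Consider the square matrix with rows indexed by $k\in\bigcup_aI_a$, columns indexed by $(a,j)$, and entries $f_{j,k}t_a^k$. Expand its determinant along the $q$ column blocks. A partition $(J_1,\dots,J_q)$ of the rows into sets of size $m$ contributes a multiple of $\prod_at_a^{\sum_{k\in J_a}k}$.

Only the partition $J_a=I_a$ produces the monomial $\prod_at_a^{\sum_{k\in I_a}k}$. Indeed, $I_1$ is the unique $m$-element set of rows with least sum, $I_2$ is the unique such set among the remaining rows, and so on. The coefficient of this monomial is nonzero. So the determinant is a nonzero polynomial in $t$, and wherever it does not vanish, the Taylor coefficients rule out every nontrivial relation. □

### A.3 PROOF OF LEMMA 3

We use the following form of a principle due to Sontag (2002).

**Lemma 4.** *Let $f(\lambda,z)$ be analytic on $\mathbb R^D\times\mathbb R$, and let $n>D$. For generic $s\in\mathbb R^n$, every $\lambda$ with $f(\lambda,s_i)=0$ for all $i$ satisfies $f(\lambda,\cdot)\equiv0$.*

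*Proof.* Suppose $f(\lambda,\cdot)\not\equiv0$ vanishes at every $s_i$. Then there are integers $k_i\ge0$ with
$$\partial_z^{k_i}f(\lambda,s_i)=0\ne\partial_z^{k_i+1}f(\lambda,s_i).$$
For fixed $(k_i)$, these conditions define a $D$-dimensional submanifold of $\mathbb R^D\times\mathbb R^n$. Its projection to $\mathbb R^n$ is null. There are countably many choices of $(k_i)$. □

We prove Lemma 3 first in a limit where half of the $t_a$ tend to zero.

**Step 1: the limiting spaces.** Fix a nonconstant $\tau\in\mathbb R^\ell$ for which the conclusion of Lemma 2 holds. Then $\dim E_\tau=\ell-2$ and $\dim\bar E_\tau=3\ell$.

A finite-dimensional space of analytic functions has a basis of elements $f=z^k+O(z^{k+1})$, one for each order of vanishing $k$ that occurs in the space. As $\varepsilon\to0$, we have $\varepsilon^{-k}f(\varepsilon z)\to z^k$. Thus suitable bases of $E_{\varepsilon\tau}$ and $\bar E_{\varepsilon\tau}$ converge pointwise to bases of polynomial spaces $P\subset\bar P$, of dimensions $\ell-2$ and $3\ell$. Put
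$$U=E_\tau\oplus P,\qquad\bar U=\bar E_\tau\oplus\bar P.$$
The sums are direct by Lemma 2. We have $U\subset\bar U$, $\dim U=2\ell-4$ and $\dim\bar U=6\ell$.

Fix a generic $s\in\mathbb R^n$, which then has the following properties.

- (G1) The map $f\mapsto f[s]$ is injective on $\bar U$, and any $2\ell-4$ of the evaluations are independent on $U$.
- (G2) If $f_1,f_2\in U$ and $\bar f_1,\bar f_2\in\bar U$, and $f_1\bar f_2-f_2\bar f_1$ vanishes at all $s_i$, then it vanishes identically.

Property (G2) is Lemma 4 with $D=2(8\ell-4)<n$.

For $\theta\in\mathbb R^n$, define
$$U_\theta=\{f\in U:\theta\circ f[s]\in\bar U[s]\},\qquad k(\theta)=\dim U-\dim U_\theta.$$

**Step 2: if $k(\theta)\le\ell-5$, then $\theta$ is constant outside at most $k(\theta)$ coordinates.** For $f\in U_\theta$, let $Tf\in\bar U$ be the unique function with $(Tf)[s]=\theta\circ f[s]$. By (G2), $f_1\,Tf_2=f_2\,Tf_1$ for all $f_1,f_2\in U_\theta$. So the quotient $\psi=Tf/f$ is the same meromorphic function for every nonzero $f\in U_\theta$.

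Both $U_\theta\cap P$ and $U_\theta\cap E_\tau$ have dimension at least $\ell-2-k(\theta)\ge3$. Computing $\psi$ from a nonzero element of $U_\theta\cap P$ gives
$$\psi=R_0+\sum_{a=1}^\ell\big(R_a\sigma'(\tau_az)+\tilde R_a\sigma''(\tau_az)\big)$$
with rational functions $R_0,R_a,\tilde R_a$.

By Lemma 2, the functions $1,\sigma'(\tau_az),\sigma''(\tau_az)$ are linearly independent over the rational functions, so we may compare coefficients. In an element of $\bar U$, the coefficient of $\sigma'(\tau_az)$ is constant, and that of $\sigma''(\tau_az)$ is a polynomial of degree at most one.

For every $p\in U_\theta\cap P$ we have $p\psi\in\bar U$. So $pR_a$ and $p\tilde R_a$ are polynomials of degree at most one. Multiplication by a nonzero rational function cannot map a space of dimension at least three into one of dimension two. Hence $R_a=\tilde R_a=0$ for all $a\ge1$, and $\psi=R_0$.

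Now take a nonzero $f=\sum_a\lambda_a\sigma'(\tau_az)\in U_\theta\cap E_\tau$. Since $R_0f\in\bar U$, each $\lambda_aR_0$ is constant. Therefore $\psi$ is a constant $\psi_0$.

It follows that every $f\in U_\theta$ vanishes at each $s_i$ with $\theta_i\ne\psi_0$. By (G1), there are at most $k(\theta)$ such indices.

**Step 3: nine vectors suffice.** The set
$$\Theta_k=\{\theta\notin\mathbb R\mathbf 1:k(\theta)=k\}$$
is semialgebraic, and $\Theta_0$ is empty by Step 2. We claim that $\dim\Theta_k<9k$ for $k\ge1$.

- If $1\le k\le\ell-5$, Step 2 gives $\dim\Theta_k\le k+1<9k$.
- If $\ell-4\le k<2\ell-4$, then $\theta\circ f[s]=\bar f[s]$ for some $0\ne f\in U$ and $\bar f\in\bar U$. Fix the set $J=\{i:f(s_i)=0\}$, for which there are finitely many choices. By (G1), $f$ lies in a space of dimension $2\ell-4-|J|$. The pair $(f,\bar f)$ determines $\theta$ outside $J$, and $|J|$ coordinates remain. Hence $\dim\Theta_k\le8\ell-4<9(\ell-4)\le9k$, because $\ell\ge33$.
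- If $k=2\ell-4$, then $\dim\Theta_k\le16\ell<18\ell-36=9k$.

Let $Z=\bar U[s]^\perp$. For $\theta\in\Theta_k$, the image of $\theta\circ U[s]$ in $\mathbb R^n/\bar U[s]$ has dimension $k$. So the tuples $(\nu^1,\dots,\nu^9)\in Z^9$ with every $\nu^\gamma\perp\theta\circ U[s]$ form a subspace of codimension $9k$. The union of these subspaces over $\theta\in\Theta_k$ is semialgebraic, of dimension at most
$$\dim\Theta_k+9\dim Z-9k<9\dim Z.$$

Choose a tuple outside these finitely many unions. A vector $\theta$ that is orthogonal to all $\nu^\gamma\circ f[s]$ with $f\in U$ must then be constant. Conversely, constant vectors are orthogonal to all these products, because $U\subset\bar U$. So the products span $\mathbf 1^\perp$.

**Step 4: leaving the limit.** Let $t=(\tau,\varepsilon\tau)\in\mathbb R^q$. Then $\bar E_t=\bar E_\tau+\bar E_{\varepsilon\tau}$ and $E_t\supset E_\tau+E_{\varepsilon\tau}$. By Step 1 and (G1), $\bar E_t[s]$ has dimension $6\ell$ for small $\varepsilon>0$, and it converges to $\bar U[s]$ as $\varepsilon\to0$. Every vector of $U[s]$ is a limit of vectors of $E_t[s]$.

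Project each $\nu^\gamma$ orthogonally onto $\bar E_t[s]^\perp$. For small $\varepsilon$, the products of the projected vectors with $E_t[s]$ still include $n-1$ independent vectors. All these products lie in $\mathbf 1^\perp$, since $E_t\subset\bar E_t$. So they span $\mathbf 1^\perp$.

Fix such an $\varepsilon$. The $3q=6\ell$ generators of $\bar E_t[s]$ are independent and $t$ is nonconstant. Hence $\bar E_t[s]$ and $E_t[s]$ vary continuously near $(t,s)$, and the same projection argument applies throughout a neighborhood. □

### A.4 PROOF OF PROPOSITION 2

Put $\ell=\lfloor N/(16d)\rfloor\ge33$, $q=2\ell$ and $n=16\ell$. Then
$$dn\le N<16d(\ell+1)\le16dq\le q^d.\tag{4}$$

Choose a generic $(t,s)$ in the open set of Lemma 3. The $t_a$ are then distinct and nonzero, and the conclusion of Lemma 2 holds. In particular, the $6q+1$ functions
$$1,\quad\sigma(t_az),\quad\sigma'(t_az),\quad z\sigma'(t_az),\quad\sigma''(t_az),\quad z\sigma''(t_az),\quad z^2\sigma''(t_az)\qquad(1\le a\le q)\tag{5}$$
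are independent. Any $6q+1$ of the evaluations at the $s_i$ are independent on their span.

**Step 1: a grid of minima.** For $\mu\in\mathbb R^n$, let $G(z,b)=\sum_i\mu_i\sigma(zs_i+b)$. The inner products of $\mu$ with the functions (5), evaluated at $s$, can be prescribed freely. So we can choose $\mu$ with
$$\sum_i\mu_i=0,\qquad G(t_a,0)=0,\qquad\nabla G(t_a,0)=0,\qquad\nabla^2G(t_a,0)=I_2\qquad(1\le a\le q).$$
We have $n\ge6q+2$, and any $6q+2$ of the evaluations satisfy a linear relation with all coefficients nonzero. So no coordinate of $\mu$ is constant on the affine space of solutions. We choose a solution with all $\mu_i\ne0$.

Take $dn$ samples, indexed by $(\alpha,i)$ with $1\le\alpha\le d$ and $1\le i\le n$:
$$x^0_{\alpha i}=s_ie_\alpha,\qquad r^0_{\alpha i}=\mu_i.$$
Then $\langle r^0,\mathbf 1\rangle=0$ and $g_{X^0,r^0}(w,b)=\sum_\alpha G(w_\alpha,b)$.

Let $\Gamma=\{1,\dots,q\}^d$. For $\mathbf a\in\Gamma$, put $w^{\mathbf a}=(t_{a_1},\dots,t_{a_d})$. At each point $(w^{\mathbf a},0)$, the function $g_{X^0,r^0}$ has value zero, gradient zero and Hessian $\operatorname{diag}(1,\dots,1,d)$.

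**Step 2: a displacement of the samples.** Choose $\nu^*\in\mathbb R^n$ such that, for all $a$,
$$\sum_i\nu_i^*\sigma'(t_as_i)=t_a,\qquad\sum_i\nu_i^*s_i\sigma''(t_as_i)=1,\qquad\sum_i\nu_i^*\sigma''(t_as_i)=0.$$
By (2), $\nu^*\perp E_t[s]$.

Since $d\ge10$, for each $\alpha$ there is a surjection $\beta\mapsto\gamma(\alpha,\beta)$ from $\{\beta:\beta\ne\alpha\}$ onto $\{1,\dots,9\}$. Put $\kappa_{\alpha\beta}=\kappa$ for $\alpha<\beta$ and $\kappa_{\alpha\beta}=-\kappa$ for $\alpha>\beta$. With the vectors of Lemma 3, define
$$\nu^{\alpha\beta}=\nu^{\gamma(\alpha,\beta)}+\kappa_{\alpha\beta}\nu^*,\qquad y_{\alpha i}=\frac1{\mu_i}\sum_{\beta\ne\alpha}\nu^{\alpha\beta}_ie_\beta.$$
The products $\nu^{\alpha\beta}\circ f[s]$ with $f\in E_t$ lie in $\mathbf 1^\perp$, and for each $\alpha$ they span it when $\kappa=0$. Fix $\kappa>0$ so small that
$$\operatorname{span}\{\nu^{\alpha\beta}\circ f[s]:\beta\ne\alpha,\ f\in E_t\}=\mathbf 1^\perp\quad\text{for every }\alpha.\tag{6}$$

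The derivative of $g_{X^0+\eta y,\,r^0}$ at $\eta=0$ is
$$\dot g(w,b)=\sum_{\alpha\ne\beta}w_\beta K_{\alpha\beta}(w_\alpha,b),\qquad K_{\alpha\beta}(z,b)=\sum_i\nu_i^{\alpha\beta}\sigma'(zs_i+b).$$
At each $(t_a,0)$, the function $K_{\alpha\beta}$ has the same value and gradient as $(z,b)\mapsto\kappa_{\alpha\beta}z$. By antisymmetry, $\sum_{\alpha\ne\beta}\kappa_{\alpha\beta}w_\alpha w_\beta\equiv0$. Therefore
$$\dot g(w^{\mathbf a},0)=0,\qquad\nabla\dot g(w^{\mathbf a},0)=0\qquad(\mathbf a\in\Gamma).\tag{7}$$

Define linear maps $A,B:\mathbb R^{dn}\to\mathbb R^{\{0\}\cup\Gamma}$ by
$$\begin{aligned}(A\rho)_0&=\sum_{\alpha,i}\rho_{\alpha i},&(A\rho)_{\mathbf a}&=\sum_{\alpha,i}\rho_{\alpha i}\,\sigma(t_{a_\alpha}s_i),\\(B\rho)_0&=0,&(B\rho)_{\mathbf a}&=\sum_{\alpha,i}\rho_{\alpha i}\,\sigma'(t_{a_\alpha}s_i)\,(w^{\mathbf a}\cdot y_{\alpha i}).\end{aligned}$$
Step 1 and (7) give $Ar^0=Br^0=0$.

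*Claim: if $B\rho\in\operatorname{im}A$, then $\rho\in\mathbb Rr^0$.*

To prove it, put $\theta_{\alpha i}=\rho_{\alpha i}/\mu_i$ and $\varphi_{\alpha\beta}(a)=\sum_i\theta_{\alpha i}\nu_i^{\alpha\beta}\sigma'(t_as_i)$. Then
$$(B\rho)_{\mathbf a}=\sum_{\alpha\ne\beta}t_{a_\beta}\,\varphi_{\alpha\beta}(a_\alpha).$$
On $\Gamma$, an element of $\operatorname{im}A$ is a sum of functions of single coordinates, so its mixed differences vanish. Taking the mixed difference of $B\rho$ in the coordinates $\alpha\ne\beta$ gives
$$\big(\varphi_{\alpha\beta}(a)-\varphi_{\alpha\beta}(a')\big)(t_k-t_{k'})+\big(\varphi_{\beta\alpha}(k)-\varphi_{\beta\alpha}(k')\big)(t_a-t_{a'})=0$$
for all $a,a',k,k'$. Hence $\varphi_{\alpha\beta}(a)$ is an affine function of $t_a$, and the slopes of $\varphi_{\alpha\beta}$ and $\varphi_{\beta\alpha}$ are opposite.

Since $\varphi_{\alpha\beta}$ is affine in $t_a$, definition (2) shows that $(\theta_{\alpha i})_i$ is orthogonal to every $\nu^{\alpha\beta}\circ f[s]$ with $f\in E_t$. By (6), $\theta_{\alpha i}=\theta_\alpha$ does not depend on $i$. Then $\varphi_{\alpha\beta}(a)=\theta_\alpha\kappa_{\alpha\beta}t_a$, and the relation between the slopes gives $\theta_\alpha=\theta_\beta$. This proves the claim.

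By the claim, the sum
$$L=\operatorname{im}A+B(\ker A)$$
is direct, and $B$ has a one-dimensional kernel on $\ker A$. Thus $\dim L=dn-1$.

**Step 3: choosing the neurons and the remaining samples.** The coordinate with index $0$ is a nonzero functional on $L$. Extend it to a set of $dn-1$ coordinates that are independent on $L$. By (4), we can enlarge this to a set $S\subset\{0\}\cup\Gamma$ with $|S|=N-1$. Then $0\in S$, and $L|_S\subset\mathbb R^S$ has dimension $dn-1$.

We next show that the functions $1$ and $x\mapsto\sigma(w^{\mathbf a}\cdot x)$, $\mathbf a\in\Gamma$, are linearly independent. Given a linear relation, group its nonconstant terms by the line $\mathbb Rw^{\mathbf a}$. Within one group, $w^{\mathbf a}=t_{a_1}e$ for a common vector $e$, and the indices $a_1$ are distinct. So the group contributes $f(e\cdot x)$, where $f(z)=\sum c_{\mathbf a}\sigma(t_{a_1}z)$. For each other group, differentiate the relation in a direction orthogonal to that group's line and not orthogonal to $e$. This shows that some derivative of $f$ vanishes identically. So $f$ is a polynomial, and its coefficients $c_{\mathbf a}$ vanish by Lemma 2.

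Consequently the vectors
$$\big(1,(\sigma(w^{\mathbf a}\cdot x))_{\mathbf a\in S\setminus\{0\}}\big),\qquad x\in\mathbb R^d,$$
span $\mathbb R^S$. Choose $N-dn$ points $x$ whose vectors span $\mathbb R^S$ together with $L|_S$. Append these points to $X^0$. Extend $r^0$, $y$ and all vectors $\rho\in\mathbb R^{dn}$ by zeros. There are now $N$ samples, and $g_{X^0,r^0}$ and $\dot g$ are unchanged.

**Step 4: the deformation.** For $(X,r)$ near $(X^0,r^0)$ and $\mathbf a\in S\setminus\{0\}$, the implicit function theorem gives a critical point $\omega_{\mathbf a}(X,r)$ of $g_{X,r}$ near $(w^{\mathbf a},0)$. It depends smoothly on $(X,r)$, and the Hessian there is positive definite. Define
$$C(X,r)=\Big(\langle r,\mathbf 1\rangle,\ \big(g_{X,r}(\omega_{\mathbf a}(X,r))\big)_{\mathbf a\in S\setminus\{0\}}\Big)\in\mathbb R^S.$$
Let $M(X,r)$ be the $(N-1)\times N$ matrix with rows $\mathbf 1^T$ and $h_X(\omega_{\mathbf a}(X,r))^T$. A zero of $C$ at which $M$ has rank $N-1$ gives a tangent configuration of order $N-2$.

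Write $M_0=M(X^0,r^0)$. Its first $dn$ columns form $A|_S$, and the others are the vectors chosen in Step 3. Hence
$$\operatorname{im}M_0+B(\ker A)|_S=\mathbb R^S.\tag{8}$$

The $\omega_{\mathbf a}$ are critical points, so their motion does not contribute to the derivative of $C$. Thus $D_rC=M$. At $(X^0,r^0)$, the $X$-derivative in a direction $\xi$ has component $0$ equal to zero, and its other components are
$$(D_XC[\xi])_{\mathbf a}=\sum_{\alpha,i}\mu_i\,\sigma'(t_{a_\alpha}s_i)\,(w^{\mathbf a}\cdot\xi_{\alpha i}).$$
The choice $\xi_{\alpha i}=(\rho_{\alpha i}/\mu_i)\,y_{\alpha i}$ gives $D_XC[\xi]=(B\rho)|_S$. By (8), $DC(X^0,r^0)$ is onto. Since $C(X^0,r^0)=0$, the set $C^{-1}(0)$ is a smooth manifold near $(X^0,r^0)$.

The vector $(y,0)$ is tangent to this manifold, because $D_XC[y]=(Br^0)|_S=0$. Take a smooth curve $(X(\eta),r(\eta))$ in $C^{-1}(0)$ that starts at $(X^0,r^0)$ with velocity $(y,0)$. Differentiating the critical point equations along the curve at $\eta=0$ gives
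$$\nabla^2g_{X^0,r^0}(w^{\mathbf a},0)\,\dot\omega_{\mathbf a}+\nabla\dot g(w^{\mathbf a},0)=0.$$
By (7), $\dot\omega_{\mathbf a}=0$. Therefore $M_\eta=M(X(\eta),r(\eta))$ satisfies
$$M_\eta\to M_0,\qquad\eta^{-1}M_\eta\rho\to(B\rho)|_S\quad\text{for }\rho\in\ker A,$$
as $\eta\to0$.

By (8), there is a basis of $\mathbb R^S$ consisting of vectors from $\operatorname{im}M_0$ and from $B(\ker A)|_S$. Each basis vector is the limit, as $\eta\to0$, of vectors in $\operatorname{im}M_\eta$. Hence $M_\eta$ has rank $N-1$ for all small $\eta\ne0$.

Fix such an $\eta$. At $(X(\eta),r(\eta))$ we have $C=0$, and $D_rC=M_\eta$ is onto. The implicit function theorem gives a smooth map $X\mapsto r(X)$ on a neighborhood $\mathcal X$ of $X(\eta)$, with $r(X(\eta))=r(\eta)$ and $C(X,r(X))=0$. After shrinking $\mathcal X$, the matrix $M(X,r(X))$ has rank $N-1$ throughout. The vector $r(X)$ and the $N-2$ neurons $\omega_{\mathbf a}(X,r(X))$ form the required tangent configurations. □
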